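# Optimal Batch Splitting for Core Maintenance in Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds are needed to apply a batch of edge updates to a simple undirected graph when no round may change any core number by more than one. Parallel core maintenance algorithms build such rounds from superior edge sets or matchings, and their number grows with the maximum degree of the batch. Let $D$ be the largest change in a core number caused by the whole batch. We prove that the optimum is exactly $\max\{1,D\}$ for every nonempty batch, where a round may contain both insertions and deletions. A parallel algorithm finds an optimal splitting and the new core numbers in $D+1$ iterations. If the batch has $s$ updates, $D\ge1$, and a round may hold at most $b$ updates, then $D+\lfloor (s-D)/b\rfloor$ rounds suffice, and this is the exact worst case. In contrast, the corresponding splitting problems for truss numbers and for indivisible vertex insertions are as hard as graph coloring.

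## I. Introduction

The core number is a standard measure of how cohesive the surroundings of a vertex are. The $k$-core of a graph is its largest subgraph of minimum degree at least $k$, and the core number of a vertex is the largest $k$ whose $k$-core contains it. All core numbers can be computed in linear time [5]. When the graph changes, *core maintenance* aims to update them by examining only the affected region.

One edge update changes each core number by at most one [6], [7]. Wang et al. [1] observed that some large sets of updates, called *superior edge sets*, share this property. Their algorithms split a batch into such sets and handle one set per iteration, with a separate process for each core number. This takes $O(\Delta)$ iterations, where $\Delta$ is the largest number of updates at one vertex. Later work proposed other admissible sets [2]–[4].

We call a set of updates a *unit round* if applying it changes every core number by at most one, and we ask for the limit of this approach: *what is the least number of unit rounds into which a given batch can be split?*

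If the whole batch changes some core number by $D$, then at least $D$ rounds are needed. It is not clear that $D$ rounds are enough. Every vertex that changes by $D$ must then move by exactly one in every round. An edge needed by one such vertex may push another too far, and the effect can travel across the graph. For truss numbers, conflicts of this kind encode graph coloring.

For core numbers we show that the conflicts can always be resolved. We first choose the core numbers that the next graph should have, and then find updates that produce them. Our contributions are the following.

- We characterize the core vectors of the graphs lying between two given graphs (Lemma 2). From this we prove that every nonempty batch of edge insertions and deletions needs exactly $\max\{1,D\}$ unit rounds, if rounds may mix the two kinds of update. A parallel algorithm finds these rounds without knowing $D$ or the final core numbers (Theorem 4).
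- For rounds of at most $b$ updates, we prove that the worst case over batches with $s$ updates and change $D\geq1$ is exactly $D+\lfloor(s-D)/b\rfloor$ (Theorem 10).
- We show that a rule which sees only the remaining batch and the current core numbers can need $\Delta$ rounds when one is enough (Theorem 11). For trusses and for indivisible vertex insertions, the optimum can be the chromatic number of any graph, even with $D\le2$ (Theorem 12).

We always have $D\le\Delta$, because a $k$-core before or after the batch has minimum degree at least $k-\Delta$ in the other graph. Our results are theoretical and concern the number of rounds. They do not improve on the linear worst-case work of recomputing from scratch.

Section II discusses earlier work, and Section III defines the problem. Section IV proves the structural lemmas behind the algorithm of Section V. Section VI treats rounds of bounded size, Section VII gives the negative results, and Section VIII concludes.

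## II. Related Work

Single-edge maintenance was developed in [6], [7] and accelerated with peeling orders in [8]. For batches, superior edge sets give $O(\Delta)$ rounds [1], and matchings give at most $\Delta+1$ [2]. Hua et al. [3] introduced joint edge sets to place more updates in a round. Guo and Sekerinski [4] choose insertion rounds from a peeling order, with $\Delta$ rounds in the worst case. Luo et al. [9] carried batch processing over to trusses. These works give sufficient conditions for a round to be unit. To our knowledge, the optimal number of rounds has not been determined before.

Other batch algorithms maintain the core hierarchy [10], or maintain approximate core numbers with polylogarithmic work per update [11], [12]. Conditional lower bounds for dynamic cores are proved in [13].

Van Koevering, Benson and Kleinberg [14] characterized the core sequences of simple graphs, and connected the graphs with a given sequence by local moves. Their moves may use any vertex pair, whereas we may only apply the updates of the batch. Lemma 2 extends the realization problem to forced and forbidden edges. Its proof builds on the familiar fact that an edge-minimal graph of minimum degree $k$ has no $(k+1)$-core. Our iteration count resembles the exact $\ell_\infty$ bounds for steepest descent on L-convex functions [15], but we do not use that theory.

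## III. Problem Definitions

Graphs are simple and undirected, have a common vertex set $V$ of size $n$, and are identified with their edge sets. We write $\deg_H(v,S)$ for the number of neighbors of $v$ in $S$ in the graph $H$. Inequalities between functions on $V$ are pointwise.

**Definition 1 (Core Number).** $C_k(H)$ is the largest set $S\subseteq V$ with $\deg_H(v,S)\ge k$ for all $v\in S$. In particular $C_k(H)=V$ for $k\le0$. The core number of $v$ is $c_H(v)=\max\{k:v\in C_k(H)\}$. The *level* of a pair $uv$ in $H$ is $\min\{c_H(u),c_H(v)\}$. We put
$$\operatorname{dist}(H,T)=\max_{v}|c_H(v)-c_T(v)|.$$

**Definition 2 (Pending Update).** For a current graph $H$ and a target graph $T$, the edges of $T\setminus H$ are the *pending insertions*, and those of $H\setminus T$ are the *pending deletions*. A graph $M$ is *between* $H$ and $T$ if $H\cap T\subseteq M\subseteq H\cup T$. Equivalently, $M$ arises from $H$ by applying some pending updates.

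Let a batch $B=G\triangle G'$ turn $G$ into $G'$. We write $s=|B|\ge1$, $m=|G\cup G'|$ and $D=\operatorname{dist}(G,G')$.

**Definition 3 (Unit Splitting).** A unit splitting is an ordered partition of $B$ into nonempty *rounds* such that, when the rounds are applied in order, consecutive graphs have distance at most one.

Thus every update is applied exactly once, and no other edge is touched.

## IV. Theoretical Basis

We first recall two facts. We then decide which core vectors occur between two graphs, and construct one that is closer to the target.

### A. Basic Facts

**Lemma 1.** Let $H$ be a graph.

(i) If $\deg_H(v,S\cup C_k(H))\ge k$ for every $v\in S\setminus C_k(H)$, then $S\subseteq C_k(H)$.

(ii) Let $e$ have level $k$ in $H$. Inserting $e$ changes no set $C_j$ other than $C_{k+1}$. Deleting $e$ changes no set $C_j$ other than $C_k$.

Part (i) is the maximality of $C_k(H)$. Part (ii) is the single-edge theorem of [6], [7]: only vertices with core number $k$ can change, and only by one.

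### B. Realizing Core Numbers

**Definition 4 (Supported and Peelable).** Let $f:V\to\mathbb Z_{\ge0}$ and $F_k=\{v:f(v)\ge k\}$. A graph $U$ *supports* $f$ if $\deg_U(v,F_{f(v)})\ge f(v)$ for all $v$. The function $f$ is *peelable* in a graph $L$ if, for every $k\geq1$, every nonempty $X\subseteq V\setminus F_k$ contains a vertex $x$ with $\deg_L(x,X\cup F_k)<k$.

**Lemma 2.** Let $L\subseteq U$. Some graph $M$ with $L\subseteq M\subseteq U$ has $c_M=f$ if and only if $U$ supports $f$ and $f$ is peelable in $L$. In that case, $c_M=f$ holds for every $M$ that is inclusion-minimal subject to $L\subseteq M\subseteq U$ and supporting $f$.

*Proof.* If $c_M=f$, then $M$ supports $f$, and $f$ is peelable in $M$ by Lemma 1(i). The first property passes to $U$ and the second to $L$.

Conversely, take a minimal $M$. Since $M$ supports $f$, we have $F_k\subseteq C_k(M)$ for all $k$. Suppose that some inclusion is strict, and take the least such $k$. Then $k\ge 1$, and $K=C_k(M)\subseteq C_{k-1}(M)=F_{k-1}$. So $f=k-1$ on the nonempty set $X=K\setminus F_k$.

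By peelability, some $x\in X$ has $\deg_L(x,K)<k\le\deg_M(x,K)$. Hence there is an edge $xy\in M\setminus L$ with $y\in K$.

After deleting $xy$, the vertex $x$ still has at least $k-1$ neighbors in $K\subseteq F_{k-1}$. The same holds for $y$ if $y\in X$. If $y\in F_k$, then $x$ did not count towards the support of $y$. So $M-xy$ supports $f$, contradicting minimality. ∎

### C. Moving Towards the Target

Fix a current graph $H$ and a target $T$. Put $P_0=V$. For $k\ge1$, let $P_k$ be the largest set $P$ such that
$$C_{k+1}(H)\subseteq P\subseteq C_{k-1}(H)\quad\text{and}\quad \deg_T(v,P)\ge k\ \text{ for all } v\in P\setminus C_{k+1}(H).$$
It exists because $C_{k+1}(H)$ qualifies and qualifying sets are closed under union. Maximality gives:

(∗) If $X\subseteq C_{k-1}(H)$ and $\deg_T(x,X\cup P_k)\ge k$ for all $x\in X\setminus P_k$, then $X\subseteq P_k$.

**Lemma 3.** The sets $P_k$ are nested. Let $f(v)=\max\{k:v\in P_k\}$ and $d=\max\{1,\operatorname{dist}(H,T)\}$. Then

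(i) $|f-c_H|\le1$;

(ii) $|f-c_T|\le d-1$;

(iii) $H\cup T$ supports $f$, and $f$ is peelable in $H\cap T$.

*Proof.* Let $k\ge1$. We have $P_{k+1}\subseteq C_{k-1}(H)$. A vertex of $P_{k+1}\setminus P_k$ lies outside $C_{k+1}(H)$, hence outside $C_{k+2}(H)$, so it has at least $k+1$ $T$-neighbors in $P_{k+1}$. By (∗), $P_{k+1}\subseteq P_k$. Part (i) now follows from $C_{k+1}(H)\subseteq P_k\subseteq C_{k-1}(H)$.

For (ii), the set $C_{k+d-1}(T)$ lies in $C_{k-1}(H)$ and has minimum degree at least $k$ in $T$. By (∗) it lies in $P_k$, so $f\ge c_T-(d-1)$.

In the other direction, $C_{k+1}(H)\subseteq C_{k+1-d}(T)$. Every other vertex of $P_k$ has at least $k\ge k+1-d$ $T$-neighbors in $P_k$. Lemma 1(i) gives $P_k\subseteq C_{k+1-d}(T)$, so $f\le c_T+d-1$.

For (iii), a vertex of $C_{k+1}(H)$ has at least $k$ $H$-neighbors in $P_k$, and every other vertex of $P_k$ has at least $k$ $T$-neighbors there. So $H\cup T$ supports $f$.

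Now let $X\subseteq V\setminus P_k$ satisfy $\deg_{H\cap T}(x,X\cup P_k)\ge k$ for all $x\in X$. Since $P_k\subseteq C_{k-1}(H)$, Lemma 1(i) in $H$ gives $X\subseteq C_{k-1}(H)$. Then (∗) gives $X\subseteq P_k$, so $X$ is empty. ∎

## V. Optimal Splitting

Algorithm 1 alternates between choosing core numbers by Lemma 3 and realizing them by Lemma 2. As in [1], each level has its own process. In Line 4, removing a pending deletion from $M$ applies it, while removing a pending insertion postpones it.

**Algorithm 1: OptimalSplit**$(G,B,c_G)$

Set $H\leftarrow G$, $c\leftarrow c_G$ and $r\leftarrow0$. Repeat the following lines.

1. For each $k\ge1$ in parallel, let $W_k=\{v:c(v)\in\{k-1,k\}\}$. Start with $P_k=W_k\cup C_{k+1}(H)$. While some vertex of $P_k\cap W_k$ has fewer than $k$ $G'$-neighbors in $P_k$, remove it.
2. Set $f(v)=\max\{k:v\in P_k\}$, where $P_0=V$.
3. If $f=c$, add all pending updates to $B_{\max\{1,r\}}$ and stop.
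4. Set $M\leftarrow H\cup G'$. For each $k\ge0$ in parallel, scan the pending edges $uv$ with $\min\{f(u),f(v)\}=k$. Remove $uv$ from $M$ if each of its ends $x$ with $f(x)=k$ currently has $\deg_M(x,P_k)>k$.
5. Set $r\leftarrow r+1$, $B_r\leftarrow H\triangle M$, $H\leftarrow M$ and $c\leftarrow f$.

**Performance Analysis.** A *shell* of $H$ is a set of all vertices with one given core number. Let $\mu$ be the maximum of $\sum_{v\in S}(1+\deg_{G\cup G'}(v,V))$ over all shells $S$ of the graphs $H$ that occur.

**Theorem 4.** The minimum number of rounds in a unit splitting of a nonempty batch is $\max\{1,D\}$. Algorithm 1 computes such a splitting, together with $c_{G'}$, in $D+1$ iterations and $O((D+1)(n+m))$ work. With one process per level and unit-cost synchronization, it takes $O(s+(D+1)\mu)$ time.

*Proof.* The lower bound is the triangle inequality.

Line 1 computes the sets of Lemma 3 for $T=G'$. Line 4 starts with a graph that supports $f$, and removes an edge exactly when support is preserved. An edge that is kept stays necessary, because degrees only decrease. So $M$ is minimal, and $c_M=f$ by Lemmas 2 and 3(iii). The processes in Line 4 are independent, since the count at a vertex with $f(x)=k$ involves only edges whose smaller $f$-value is $k$.

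If $\operatorname{dist}(H,G')=0$, Lemma 3(ii) gives $f=c$, and the algorithm stops. Otherwise Lemma 3 shows that $f\ne c$, that the new round is unit, and that the distance to $G'$ drops by exactly one. So the algorithm stops in iteration $D+1$ with $c=c_{G'}$. The updates added in Line 3 lead to a graph with the same core numbers, so the last round is unit as well.

It remains to bound the cost. Consider a component $Y$ of $G'[W_k]$ that contains no end of a pending edge. Peeling $Y$ proceeds exactly as it would for the target $H$. By Lemma 3(ii) with $T=H$, the result is $P_k\cap Y=C_k(H)\cap Y$. Process $k$ therefore only searches $W_k$ from the ends of pending edges, and records the differences from $C_k(H)$. These ends are stored by shell, which takes $O(s)$ time initially, and they move only between adjacent shells.

With degree counters, process $k$ scans the edges at two shells of $H$ and one shell of $M$ a constant number of times. An iteration thus takes $O(\mu)$ time and $O(n+m)$ work. ∎

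## VI. Rounds of Bounded Size

Now let a round hold at most $b$ updates. We cannot simply cut up the rounds of Theorem 4. Insertions and deletions in one round may cancel, so a part of a unit round need not be unit. We instead order the updates using a raising procedure and a lowering procedure. In this section $T$ is the target and $t=c_T$.

### A. Raising Core Numbers

**Lemma 5.** Let $C=C_k(M)$ and $u,w,x\in C$, with $xu\in M$ and $uw\notin M$. If $\deg_M(u,C)=k$ and $\deg_M(x,C)\ge k+1$, then $N=M-xu+uw$ has the same core numbers as $M$.

*Proof.* The set $C$ has minimum degree at least $k$ in both graphs, and vertices outside $C$ have the same neighbors in both. Lemma 1(i) gives $C_j(M)=C_j(N)$ for $j\le k$. For $j>k$, both $j$-cores lie in $C$, so both miss $u$. They are equal because $M$ and $N$ differ only in edges at $u$. ∎

**Lemma 6.** Let $d\ge1$ and $\operatorname{dist}(H,T)\le d$. There is a sequence of steps from $H$ to a graph $A$ along which no core number decreases, such that
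$$c_A\le c_H+1\qquad\text{and}\qquad t-d+1\le c_A\le t+d.$$
Each step applies one pending update, except that for $d=1$ a step may apply two.

*Proof.* The current graph $M$ will always satisfy $t-d\le c_M\le t+d$. Call $v$ *lagging* if $c_M(v)=t(v)-d$. While a lagging vertex exists, let $k$ be the largest core number of one. Put $C=C_k(M)$ and $Z=C_{k+d}(T)$. Then $Z\subseteq C$ and $Z\not\subseteq C_{k+1}(M)$.

By Lemma 1(i), some vertex of $Z\setminus C_{k+1}(M)$ has at most $k$ $M$-neighbors in $Z$. It has at least $k+d$ $T$-neighbors there. So there is a pending insertion $e=uw$ of level $k$ with $u,w\in Z$. We keep the same $e$ until it is inserted, which is possible because the intervening steps change no core number.

**(a)** If $c_{M+e}\le t+d$, insert $e$.

Otherwise the set $K=C_{k+1}(M+e)\subseteq C$ contains a vertex with $t\le k-d$. By Lemma 1(i) in $T$, some $x\in K$ has $t(x)\le k-d$ and $\deg_T(x,K)\le k-d$. Then $c_M(x)=k$ and $x\notin\{u,w\}$, so $\deg_M(x,K)\ge k+1$. Hence at least $d+1$ pending deletions join $x$ to $K$.

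**(b)** If one of them is $xy$ with $y\notin\{u,w\}$, delete it.

Otherwise $d=1$, and both $xu$ and $xw$ are pending deletions. Name the ends of $e$ so that $\deg_M(u,C)\le\deg_M(w,C)$.

**(c1)** If $\deg_M(u,C)\ge k+1$, delete $xu$.

**(c2)** If $\deg_M(u,C)=k$, delete $xu$ and insert $uw$.

In (b) and (c1), the deleted edge has level $k$, and both its ends have more than $k$ neighbors in $C$. So $C_k$ is unchanged, and by Lemma 1(ii) no core number changes. In (c2), no core number changes by Lemma 5.

Every step uses a pending update, so the process ends, and then no vertex is lagging. Core numbers never decrease, so $k$ never increases. A vertex raised from $k$ to $k+1$ is therefore not affected again. ∎

### B. Lowering Core Numbers

**Lemma 7.** Let $a\ge0$, $z\ge1$ and $t-a\le c_H\le t+z$. There is a sequence of single pending updates from $H$ along which every graph $M$ satisfies $c_H-1\le c_M\le c_H$, and whose last graph $R$ satisfies $t-a\le c_R\le t+z-1$. If $c_H=t$, the sequence can be chosen to end in $T$.

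*Proof.* We run stages $k=1,\dots,n$. In stage $k$, while the current graph $N$ has a pending deletion of level $k$, we perform an *exchange*. Between exchanges we maintain $c_N\ge t-a$.

Put $C=C_k(N)$ and $Z=C_{k+a}(T)\subseteq C$. The exchange first applies the deletion. While the resulting graph $M$ has $Z\not\subseteq C_k(M)$, Lemma 1(i) gives $y\in Z\setminus C_k(M)$ with $\deg_M(y,Z)<k$. There is then a pending insertion $yy'$ with $y'\in Z$, and we apply it.

Throughout the exchange, $C_j(M)=C_j(N)$ for $j\ne k$, and $C_k(M)\subseteq C$. The equalities follow inductively from Lemma 1(ii), since the deletion has level $k$ and each insertion has level $k-1$. The inclusion follows from Lemma 1(i) in $N$, since all changed edges lie inside $C$. So only vertices with $c_N=k$ are affected, and they take values in $\{k-1,k\}$. At the end $Z\subseteq C_k(M)$, which restores $c_M\ge t-a$.

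A vertex $v$ is therefore affected only in stage $c_H(v)$. This proves $c_H-1\le c_M\le c_H$.

Let $K$ be the $k$-core at the end of stage $k$. A vertex of $K$ with core number greater than $k$ has $c_H\ge k+1$, so it lies in $C_{k+1-z}(T)$. At a vertex with core number exactly $k$, all edges into $K$ have level $k$. None of them is a pending deletion, so this vertex has at least $k\ge k+1-z$ $T$-neighbors in $K$. Lemma 1(i) gives $K\subseteq C_{k+1-z}(T)$. Later exchanges do not raise core numbers, so $c_R\le t+z-1$.

If $c_H=t$, take $a=0$ and $z=1$. Every exchange restores the core vector $t$, so all pending deletions are applied. Then $R\subseteq T$ and $c_R=t$, and the remaining insertions change no core number. ∎

### C. The Number of Rounds

**Lemma 8.** If $\operatorname{dist}(H,T)=d\ge2$, there is a sequence of single pending updates from $H$ in which any two graphs have distance at most one, and whose last graph has distance $d-1$ from $T$.

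*Proof.* Apply Lemma 6 to reach $A$, and then Lemma 7 from $A$ with $a=d-1$ and $z=d$. A vertex that was raised takes only the values $c_H(v)$ and $c_H(v)+1$. Any other vertex takes only the values $c_H(v)$ and $c_H(v)-1$. The final distance from $T$ is at most $d-1$, with equality by the triangle inequality. ∎

Distance one is more delicate. Let $H$ be a star with three leaves, and let $T$ be the triangle on those leaves. Then $\operatorname{dist}(H,T)=1$. Deleting any star edge gives a leaf core number 0, and inserting any triangle edge gives the center core number 2. So every first update increases the distance to $T$. The next lemma, proved in the Appendix, shows that this obstruction arises only one update away from either end.

**Lemma 9.** Let $\operatorname{dist}(H,T)\le1$ and $\sigma=|H\triangle T|$. For every $j$ with $2\le j\le\sigma-2$, some graph $M$ between $H$ and $T$ has $|H\triangle M|=j$ and distance at most one from both.

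**Theorem 10.** Let $b\ge1$. Every batch with $D\ge1$ has a unit splitting into at most
$$D+\left\lfloor\frac{s-D}{b}\right\rfloor$$
rounds of at most $b$ updates each. For all $s\ge D\ge1$ and $b\ge1$, some batch needs this many rounds. If $D=0$, the optimum is $\lceil s/b\rceil$.

*Proof.* We first show by induction that $\sigma$ updates with total change at most one can be split into $\lceil\sigma/b\rceil$ unit rounds of size at most $b$. This is clear if $\sigma\le b$ or $b=1$. For $b\ge2$ there are three other cases.

- If $\sigma\ge b+2$, use Lemma 9 with $j=b$ and apply induction to the rest.
- If $\sigma=b+1\ge4$, use Lemma 9 with $j=2$.
- If $\sigma=3$ and $b=2$, and both kinds of update occur, put one insertion and one deletion in the first round. It is unit by Lemma 1(ii). If only one kind occurs, core numbers are monotone and any split works.

This settles $D=0$. For $D\ge1$, apply Lemma 8 a total of $D-1$ times, and let the remaining updates form a last block. We obtain $D$ nonempty blocks, of sizes $s_1,\dots,s_D$. Each of the first $D-1$ blocks can be cut anywhere, and the last one was handled above. The number of rounds is
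$$\sum_{i}\lceil s_i/b\rceil=D+\sum_i\lfloor(s_i-1)/b\rfloor\le D+\lfloor(s-D)/b\rfloor.$$

For tightness, let $G$ consist of an isolated vertex $v$ and $s$ disjoint cliques on $D+1$ vertices. The batch joins $v$ to one vertex of each clique. After $j$ insertions, $v$ has core number $\min\{j,D\}$, and every other vertex has core number $D$. So each of the first $D-1$ rounds holds one edge. The remaining edges need $\lceil(s-D+1)/b\rceil=1+\lfloor(s-D)/b\rfloor$ rounds. ∎

## VII. Negative Results

Superior edge sets and matchings can be selected from the pending updates and the current core numbers alone. We show that this information is not enough to avoid $\Delta$ rounds.

**Theorem 11.** Consider a rule that selects the next round as a function only of the pending updates and the current core vector, and whose selection is unit on every graph. For every $\Delta\geq1$, it needs $\Delta$ rounds on some batch with maximum degree $\Delta$ and $D=0$.

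*Proof.* Take disjoint cliques $X$ and $Y$ of sizes $\Delta+1$ and $2\Delta+3$, and a vertex $v$ adjacent to $\Delta$ vertices of $X$. The batch joins $v$ to $\Delta$ vertices of $Y$. At all times, peeling at threshold $\Delta+1$ removes $X$ and then $v$. So the core number stays $\Delta$ on $X\cup\{v\}$ and $2\Delta+2$ on $Y$.

Now take the same cliques, but join $v$ only to $\Delta$ vertices of $Y$ that the batch does not touch. The core vector is the same. In this graph, any two edges of the batch raise $v$ to $\Delta+2$. The rule cannot distinguish the two graphs, so it selects one edge per round. ∎

We next consider two variants of the problem.

The *truss number* of an edge is the largest $k$ such that the edge lies in a subgraph whose edges each lie in at least $k$ triangles of that subgraph. This is the usual trussness minus two. A round of edge insertions is unit for trusses if it changes the truss number of each edge already present by at most one.

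An *indivisible vertex insertion* adds a vertex together with all its edges. A round of these is unit if it changes the core number of each vertex already present by at most one.

**Theorem 12.** In each variant, for every graph $Q$ on $s$ vertices, one can construct in polynomial time a batch of $s$ insertions whose minimum number of unit rounds is $\chi(Q)$. All truss numbers in the first variant, and all core numbers in the second, stay at most 2. Hence, for every $\varepsilon>0$, approximating the minimum within $s^{1-\varepsilon}$ is NP-hard.

*Proof.* For vertex insertions, start with an edge $a_ib_i$ for each vertex $i$ of $Q$, and an isolated vertex $y_{ij}$ for each edge $ij$ of $Q$. The new vertex $x_i$ is adjacent to $a_i$, $b_i$ and every $y_{ij}$.

Old vertices have degree at most 2 and new vertices are pairwise nonadjacent, so there is never a 3-core. Each inserted $x_i$ has core number 2, and $a_i,b_i$ rise from 1 to 2. The core number of $y_{ij}$ is the number of inserted vertices among $x_i,x_j$. So a round is unit exactly when its indices are independent in $Q$.

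For trusses, take a vertex $z$. For each $i$, take a clique on $\{z,x_i,a_i,b_i\}$ with the edge $zx_i$ missing. For each edge $ij$ of $Q$, join a vertex $y_{ij}$ to $z$, $x_i$ and $x_j$. Complete each edge $x_iy_{ij}$ to a $K_4$ with two private vertices. The batch consists of the edges $zx_i$.

The edges $zy_{ij}$, and all edges at $a_i$, $b_i$ or a private vertex, lie in at most two triangles. The other edges form a bipartite graph. So truss numbers never exceed 2. Every old edge except the $zy_{ij}$ lies in a triangle from the start, so it changes by at most one.

The edges $x_iy_{ij}$ and the inserted edges $zx_i$ lie in copies of $K_4$. Hence the truss number of $zy_{ij}$ is the number of inserted edges among $zx_i,zx_j$. Again the unit rounds are the independent sets of $Q$.

The last assertion follows from Zuckerman's theorem [16] that approximating the chromatic number of an $s$-vertex graph within $s^{1-\varepsilon}$ is NP-hard. ∎

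## VIII. Conclusion

The least number of unit rounds for a nonempty batch of edge updates is $\max\{1,D\}$, and an algorithm with one process per level attains it. We also determined the exact worst case for rounds of bounded size, and showed that the equality fails for trusses and for indivisible vertex insertions.

Two questions remain open. Can an optimal splitting be found in $O(n+m)$ total work? And for rounds of bounded size, can the optimum of a given instance be computed in polynomial time?

## Appendix: Proof of Lemma 9

Put $L=H\cap T$, $U=H\cup T$, $g=\max\{c_H,c_T\}$ and $h=\min\{c_H,c_T\}+1$. Note that $h\le g+1$. Call a graph $M$ with $L\subseteq M\subseteq U$ *central* if it has distance at most one from both $H$ and $T$, that is, if $g-1\le c_M\le h$. Its *size* is $|H\triangle M|$.

Run the procedure of Lemma 6 with $d=1$. All graphs it visits are central, and the last one, $A$, satisfies $g\le c_A\le h$.

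**Step 1: every size from 2 to the size of $A$ is attained by a central graph.** Suppose that a size $j\ge2$ is skipped. Then a step (c2) is made from a graph $M$ of size $j-1\ge1$. Let $M_0$ be the graph before $M$.

*Case 1: the step from $M_0$ to $M$ has type (a) or (b).* Let $k,C,u,w,x$ belong to the step (c2). We check that Lemma 5 already applies in $M_0$. The updates $xu$ and $uw$ are pending there. Also $C_k(M_0)=C$, since the earlier step either changed no core number or inserted an edge of level at least $k$.

- In type (b), the earlier step used the same $e=uw$, so the deleted edge avoids $u$. Thus $\deg_{M_0}(u,C)=k$, and $\deg_{M_0}(x,C)\ge\deg_M(x,C)\geq k+1$.
- In type (a), we have $k\le\deg_{M_0}(u,C)\le\deg_M(u,C)=k$. Both ends of the inserted edge have $t\ge k+1$, while $t(x)\le k-1$. So the edge avoids $x$, and $\deg_{M_0}(x,C)\ge k+1$.

Hence $M_0-xu+uw$ has the core numbers of $M_0$. It is central and has size $j$.

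*Case 2: the step from $M_0$ to $M$ has type (c1) or (c2).* Now let $k,C,w,x$ belong to that earlier step. Then $C=C_k(M)$, $c_M(x)=k$ and $t(x)\le k-1$. Moreover, $xw$ is still a pending deletion, and $\deg_M(w,C)\ge k+1$. If $M-xw$ is central, it is the required graph.

Suppose that it is not. Since $c_H-1\le c_{M-xw}\le c_M$, some vertex has $c_{M-xw}<t-1$. This vertex has fallen from $k$ to $k-1$, so it belongs to $Z=C_{k+1}(T)\subseteq C$.

In $M-xw$, peel $C$ by repeatedly removing a vertex with fewer than $k$ remaining neighbors. The first vertex removed must be $x$, and $x\notin Z$. Let $y$ be the first vertex of $Z$ that is removed. Then $c_M(y)=k$ and $\deg_M(y,Z)<k$. So there is a pending insertion $yy'$ with $y'\in Z$, and it has level $k$.

Follow the same removal order, up to and including $y$, in $M+yy'$. Among the vertices remaining at their removal, $x$ gains only the neighbor $w$, and $y$ gains only $y'$. The vertices removed between them gain nothing. So each has at most $k$ remaining neighbors. As $C_{k+1}(M+yy')\subseteq C$, it follows that $y\notin C_{k+1}(M+yy')$. The new edge therefore changes no core number, and $M+yy'$ is central of size $j$.

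**Step 2: the other end.** Exchange the roles of $H$ and $T$. We obtain a graph $A'$ with $g\le c_{A'}\le h$, and central graphs of every size from the size of $A'$ to $\sigma-2$.

**Step 3: the middle.** It suffices to join $A$ to $A'$ by a walk of central graphs in which each step changes one edge. Such a walk attains every size between those of $A$ and $A'$.

Let $F_k$ be the largest subset of $C_k(A)\cap C_k(A')$ with minimum degree at least $k$ in $U$. These sets are nested, and $F_k\supseteq C_k(H)\cup C_k(T)$. So $f(v)=\max\{k:v\in F_k\}$ is supported by $U$ and satisfies $g\le f\le\min\{c_A,c_{A'}\}$.

Suppose that $\deg_L(x,X\cup F_k)\ge k$ for all $x\in X$. Since $L\subseteq A\cap A'$, Lemma 1(i) gives $X\subseteq C_k(A)\cap C_k(A')$. Maximality then gives $X\subseteq F_k$. So $f$ is peelable in $L$. By Lemma 2, some $A^*$ with $L\subseteq A^*\subseteq U$ has $c_{A^*}=f$.

We have $f\le c_A\le h\le f+1$. Apply Lemma 7 from $A$ with target $A^*$, $a=0$ and $z=1$. This reaches a graph with core vector $f$, and a second application reaches $A^*$. All core vectors on the way lie between $f-1\ge g-1$ and $c_A\le h$, so all these graphs are central. The same argument joins $A'$ to $A^*$, which completes the walk. ∎

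## References

[1] N. Wang, D. Yu, H. Jin, C. Qian, X. Xie and Q.-S. Hua, "Parallel algorithms for core maintenance in dynamic graphs," arXiv:1612.09368.

[2] N. Wang, D. Yu, H. Jin, Q.-S. Hua, X. Shi and X. Xie, "Core maintenance in dynamic graphs: A parallel approach based on matching," arXiv:1703.03900.

[3] Q.-S. Hua et al., "Faster parallel core maintenance algorithms in dynamic graphs," *IEEE TPDS*, 2020.

[4] B. Guo and E. Sekerinski, "Simplified algorithms for order-based core maintenance," arXiv:2201.07103.

[5] V. Batagelj and M. Zaveršnik, "An O(m) algorithm for cores decomposition of networks," arXiv:cs/0310049.

[6] R.-H. Li, J. X. Yu and R. Mao, "Efficient core maintenance in large dynamic graphs," *IEEE TKDE*, 2014.

[7] A. E. Sarıyüce, B. Gedik, G. Jacques-Silva, K.-L. Wu and Ü. V. Çatalyürek, "Incremental k-core decomposition: Algorithms and evaluation," *VLDB Journal*, 2016.

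[8] Y. Zhang, J. X. Yu, Y. Zhang and L. Qin, "A fast order-based approach for core maintenance," arXiv:1606.00200.

[9] Q. Luo, D. Yu, X. Cheng, Z. Cai, J. Yu and W. Lv, "Batch processing for truss maintenance in large dynamic graphs," *IEEE Trans. Computational Social Systems*, 2020.

[10] K. Gabert, A. Pınar and Ü. V. Çatalyürek, "Batch dynamic algorithm to find k-cores and hierarchies," arXiv:2203.13095.

[11] Q. C. Liu, J. Shi, S. Yu, L. Dhulipala and J. Shun, "Parallel batch-dynamic algorithms for k-core decomposition and related graph problems," arXiv:2106.03824.

[12] Q. De Man, L. Dhulipala, K. N. Gowda and Z. Wang, "Batch-dynamic coreness and applications with logarithmic work via balanced pressures," arXiv:2611.24905.

[13] Y. S. Couto and C. G. Fernandes, "Hardness of dynamic core and truss decompositions," arXiv:2509.13584.

[14] K. Van Koevering, A. R. Benson and J. Kleinberg, "Random graphs with prescribed k-core sequences: A new null model for network analysis," *WWW*, 2021.

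[15] K. Murota and A. Shioura, "Exact bounds for steepest descent algorithms of L-convex function minimization," *Operations Research Letters*, 2014.

[16] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, 2007.
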